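# Alternation Does Not Accelerate Regret Matching in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching (RM) and its clipped variant RM⁺ underlie practical solvers for zero-sum games, including CFR⁺. With alternating updates they often converge much faster than their $O(T^{-1/2})$ guarantee. Alternation provably improves the worst-case rate of mirror descent, and it has been open whether it does the same for regret matching. We show that it does not. There is a single $5\times4$ matrix game on which alternating RM and RM⁺, started in the standard way, have duality gap $\Omega(T^{-1/2})$ under uniform, linear, and every other polynomial averaging. On this game their last iterates also stay away from the unique equilibrium. The proof starts from an exact energy identity. Alternation acts as a trapezoid rule that cancels the leading discretization bias of regret matching, but a remainder survives. When the equilibrium is uniform, this remainder is harmless, and we prove an $O(T^{-2/3})$ rate for RM⁺. Otherwise, a near-resonance between two modes of the game can make it sustain an oscillation forever.

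## 1 Introduction

Large zero-sum games are commonly solved by letting two no-regret learners play each other and averaging their strategies. Regret matching [1] is a standard choice of learner because it has no step size to tune. It is the local update in counterfactual regret minimization (CFR) [2]. The refinement CFR⁺ [3], which was used to solve heads-up limit Texas hold'em [4], clips negative regrets, weights the iterates linearly, and lets the players update in turn.

The observed convergence of CFR⁺ is usually well ahead of its $O(T^{-1/2})$ guarantee [5]. Even a small game used to illustrate its slow convergence shows a rate of about $T^{-0.74}$ [6]. Alternation is a natural explanation, since it improves the exponent for gradient and mirror descent [7, 8]. This suggests that the analysis of alternating regret matching could be improved too.

We prove that the exponent $1/2$ cannot be improved. Our main result, Theorem 5.4, gives one fixed game on which the gap is at least $c/\sqrt T$ for all large $T$. Both players follow the algorithm, and both start from zero regrets. On a matrix game, CFR⁺ is exactly alternating RM⁺ with linear averaging, so the worst-case rate of CFR⁺ is $\Theta(T^{-1/2})$.

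The obstruction is a discretization bias. In continuous time, regret matching preserves the length of each regret vector. In discrete time, the squared length accumulates the quadratic variation of the regrets. We compute exactly how much of the resulting energy drift alternation removes. The remainder acts on the same time scale on which the effective step size shrinks, so it never becomes negligible. We then find a game where the remainder balances the natural decay of an oscillation, and prove that a discrete trajectory follows this oscillation for all time.

## 2 Related Work

Burch, Moravčík and Schmid [5] proved the $O(T^{-1/2})$ bounds for alternating CFR and CFR⁺. They showed that each update weakly improves the updating player's payoff, and quantitative versions of this fact appear in [9, 10]. Farina et al. [11] gave numerical evidence of $T^{-1/2}$ convergence for simultaneous RM⁺. Cai et al. [12] gave numerical evidence that the last iterate of alternating RM⁺ need not converge. Theorem 5.4 proves this non-convergence.

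For other learners, the benefit of alternation is well established. It gives bounded regret for unconstrained gradient descent-ascent [7] and improved regret for mirror descent [8, 13]. Tao and Zheng [14] and Zhang [15] designed learners with constant alternating regret, which yields $O(1/T)$ convergence. Li and Huang [16] study why alternation speeds up CFR, and note that earlier guarantees leave the corresponding question for regret-matching dynamics open.

The closest lower bound is due to Hait, Li, Luo and Zhang [17]. They show that predictive RM⁺ can suffer $\Omega(\sqrt T)$ alternating regret against an adversarial loss sequence. As they point out, such a bound leaves room for an explanation based on the structure of self-play. We know of no earlier proof that $T^{-1/2}$ is tight for alternating RM or RM⁺ in self-play.

Several of our tools are borrowed. Correcting an energy by half the current payoff is the device of [7, 8], and the connection between regret matching and regularized updates is developed in [18]. We also use the classical arguments behind Lyapunov's center theorem and Floquet theory [19], averaging [20], and topological shadowing [21]. We prove the versions that we need.

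## 3 Background and Problem Setup

Let $A\in\mathbb R^{n\times n'}$. The row player chooses a probability vector $x$ to maximize $x^\top Ay$, and the column player chooses $y$ to minimize it. The duality gap is
$$\mathrm{Gap}(x,y):=\max_i(Ay)_i-\min_j(A^\top x)_j .$$

**Alternating regret matching.** Let $\pi(R)$ be the positive part of $R$, normalized to sum to one. It is uniform if $R$ has no positive entry. The players hold regret vectors $R_t,S_t$ and play $x_t=\pi(R_t)$ and $y_t=\pi(S_t)$. Alternating RM updates
$$
\begin{aligned}
R_{t+1}&=R_t+r_t,& r_t&:=Ay_t-(x_t^\top Ay_t)\mathbf 1,\\
S_{t+1}&=S_t+r'_t,& r'_t&:=-A^\top x_{t+1}+(x_{t+1}^\top Ay_t)\mathbf 1 .
\end{aligned}\tag{3.1}
$$
Alternating RM⁺ takes the positive part after each update. The *standard initialization* is $R_1=0$, $S_1=0$. With it, multiplying $A$ by a positive constant leaves all strategies unchanged.

**Averaging.** For $q\ge0$, the output is
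$$
\bar x_T:=\frac{\sum_{t\le T}t^qx_{t+1}}{\sum_{t\le T}t^q},\qquad
\bar y_T:=\frac{\sum_{t\le T}t^qy_t}{\sum_{t\le T}t^q}.\tag{3.2}
$$
Using $x_t$ in place of $x_{t+1}$ changes the output by $O(1/T)$, so our results cover both conventions. The gap of (3.2) is $O(T^{-1/2})$ for RM with $q=0$ and for RM⁺ with $q=1$ [5]. For RM⁺ the same argument covers every $q$; see (B.4).

**Notation.** Unmarked norms are Euclidean. Within one round, a subscript $+$ marks the updated value, and $\Delta f:=f_+-f$. In expansions of smooth maps, $O(h^j)$ denotes $h^j$ times a smooth function.

## 4 Analysis of One Alternating Round

### 4.1 An Exact Energy Identity

Suppose that $(x^\star,y^\star)$ is a fully mixed equilibrium. Subtracting the value from every entry, we may assume that $Ay^\star=0$ and $A^\top x^\star=0$. Define
$$
\rho:=\|x^\star\|\|R\|,\qquad \sigma:=\|y^\star\|\|S\|,\qquad
E:=\rho+\sigma-\langle x^\star,R\rangle-\langle y^\star,S\rangle .
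$$
The energy $E$ is nonnegative, and it vanishes when the regret vectors point along $x^\star$ and $y^\star$. Denote the two payoff improvements in a round by
$$g:=(x_+-x)^\top Ay,\qquad g':=x_+^\top A(y-y_+).$$

**Lemma 4.1.** *Consider one round of alternating RM⁺ from nonzero $R,S\ge0$. Let $\zeta:=R_+-R-r\ge0$ and $\zeta':=S_+-S-r'\ge0$ be the clipped amounts. Then*
$$
\Delta\big(E+\tfrac12x^\top Ay\big)=\big(\Delta\rho-\tfrac g2-\langle x^\star,\zeta\rangle\big)+\big(\Delta\sigma-\tfrac{g'}2-\langle y^\star,\zeta'\rangle\big),\tag{4.1}
$$
$$
\Delta\|R\|^2=g\|R_+\|_1+\langle R,\zeta\rangle,\qquad 0\le\langle R,\zeta\rangle\le g\|R_+\|_1 .\tag{4.2}
$$
*If $\zeta=0$, then $\Delta\|R\|^2=\|r\|^2$ and*
$$
\Delta\rho-\frac g2=\Delta\rho\left(1-\frac{\rho+\rho_+}{2\rho_+}\cdot\frac{\|x_+\|}{\|x^\star\|}\right).\tag{4.3}
$$
*The analogues of (4.2) and (4.3) hold for the column player.*

For simultaneous updates without clipping, the corresponding identity is $\Delta E=\Delta\rho+\Delta\sigma$, so all growth of the regrets becomes energy. Alternation multiplies $\Delta\rho$ by approximately $1-\|x_+\|/\|x^\star\|$. This factor is small near equilibrium, but it can have either sign.

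### 4.2 Games with a Uniform Equilibrium

If $x^\star$ is uniform, then $\|x\|\ge\|x^\star\|$ on the whole simplex, and the sign is always favorable. The standard initialization is already an equilibrium in such a game, so we allow a general start.

**Theorem 4.2.** *Suppose that the uniform strategies form an equilibrium of $A\in[-1,1]^{n\times n'}$. From any nonzero $R_1,S_1\ge0$ and for any $q\ge0$, alternating RM⁺ satisfies*
$$\mathrm{Gap}(\bar x_T,\bar y_T)=O(T^{-2/3}),$$
*with a constant depending on $n,n',q$ and the initial regrets.*

Appendix B.2 proves Lemma 4.1 and Theorem 4.2.

## 5 Analysis of Long Trajectories

By (4.3), a hard game should produce large instantaneous regrets at the moments when $\|x\|<\|x^\star\|$. We now construct one.

### 5.1 A Three-Action Game and Its Averaged Bias

Let
$$
x^\star=y^\star=\tfrac16(1,1,4),\qquad f_1=\tfrac1{\sqrt2}(1,-1,0),\qquad f_2=\tfrac13(2,2,-1).
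$$
The vectors $x^\star,f_1,f_2$ are orthogonal, $f_1$ and $f_2$ have unit length, and $\beta:=\|x^\star\|=1/\sqrt2$. For $\omega$ near $\omega_0:=\sqrt{10/3}$, our *core game* is
$$A_\omega:=2\,(f_1f_1^\top+\omega f_2f_2^\top).$$
We parameterize strategies by $X=(X_1,X_2)\in\mathbb R^2$ through
$$x(X):=(1-\beta X_2)x^\star+\beta(X_1f_1+X_2f_2).$$
The column player plays $x(Y)$. The payoff is then $\langle X,BY\rangle$ with $B:=\mathrm{diag}(1,\omega)$. Set
$$
\begin{aligned}
N(X)&:=\|x(X)\|/\beta=\sqrt{(1-\beta X_2)^2+\|X\|^2}\\
&\phantom{:}=1-\beta X_2+\tfrac12\|X\|^2+\tfrac\beta2X_2\|X\|^2+O(\|X\|^4).
\end{aligned}\tag{5.1}
$$

We work where all regrets are positive, so RM and RM⁺ coincide. The state is described by $X$, $Y$, and
$$h:=\frac2{\rho+\sigma},\qquad \mu:=\frac{\rho-\sigma}{\rho+\sigma}.$$
Here $h$ is the effective step size. The normalized energy is
$$
e:=hE=(1+\mu)D(X)+(1-\mu)D(Y),
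$$
where $D(X):=1-(1-\beta X_2)/N(X)=\tfrac12\|X\|^2+O(\|X\|^3)$. Finally, define
$$
k(X,Y):=\tfrac12\big\|A_\omega x(Y)-\langle X,BY\rangle\mathbf 1\big\|^2=\|BY\|^2+O(\|(X,Y)\|^3),
$$
$$
m:=\frac{k(X,Y)}{2(1+\mu)},\qquad m':=\frac{k(Y,X)}{2(1-\mu)},\qquad Q:=\frac{m+m'}2 .
$$

**Lemma 5.1.** *One round extends to a smooth map of $(X,Y,\mu,h)$ near the origin, and*
$$
\begin{aligned}
(X_+,Y_+)&=(X,Y)+hF+O(h^2),& h_+&=h-h^3Q+O(h^4),\\
e_+&=e+h^2G_1+O(h^3),& \mu_+&=\mu+h^2G_2+O(h^3).
\end{aligned}
$$
*Here $F$ is the vector field of the flow*
$$
(1+\mu)\tfrac{d}{dt}\nabla N(X)=BY,\qquad (1-\mu)\tfrac d{dt}\nabla N(Y)=-BX,\tag{5.2}
$$
*which conserves $e$, and*
$$
\begin{aligned}
G_1&=m\,(1-N(X))+m'(1-N(Y))-eQ-\tfrac12F\cdot\nabla\langle X,BY\rangle,\\
G_2&=\tfrac12(m-m')-\mu Q .
\end{aligned}
$$

The linearization of (5.2) has two modes, with frequency ratio $\omega$. We next average the bias over an oscillation of the first mode. Write $\mathrm{av}$ for the time average over a periodic orbit.

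**Lemma 5.2.** *For $(a,\mu,\omega)$ near $(0,0,\omega_0)$ with $a>0$, the flow (5.2) has a smooth family of periodic orbits with $e=a^2/2$. They are parameterized by an angle $\theta$ as*
$$
(X_1,Y_1)=a\left(\frac{\cos\theta}{\sqrt{1+\mu}},\frac{-\sin\theta}{\sqrt{1-\mu}}\right)+O(a^2),\qquad (X_2,Y_2)=O(a^2).
$$
*The averaged drifts*
$$\Gamma_1(a,\mu,\omega):=\frac{\mathrm{av}\,G_1}{e\,\mathrm{av}\,Q},\qquad \Gamma_2(a,\mu,\omega):=\frac{\mathrm{av}\,G_2}{\mathrm{av}\,Q}$$
*extend smoothly to $a=0$, where*
$$
\Gamma_1(0,0,\omega)=\frac1{4-\omega^2}-\frac32,\qquad \Gamma_2(0,\mu,\omega)=-\mu .\tag{5.3}
$$

The quantity $\Gamma_1$ is the averaged growth of $\log e$ per unit of $\log(1/h)$. The term $-3/2$ is damping. The other term arises because the first mode drives the second at twice its own frequency. For $\omega<2$, this response makes $\|x\|$ small just when the row player's instantaneous regret is large. The two effects cancel at $\omega_0$. Appendix B.3 proves both lemmas.

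### 5.2 Persistent Oscillations and the Lower Bound

Ordinary averaging controls only a bounded range of $\log(1/h)$. We need a trajectory of the discrete algorithm that oscillates forever.

**Proposition 5.3.** *For every sufficiently small $\varepsilon>0$ there is $\omega=\omega_0+O(\varepsilon)$ with the following property. For every sufficiently small $h_0>0$, the game $A_\omega$ has an infinite trajectory of (3.1) that starts at $h=h_0$, has strictly positive regrets, and satisfies in every round*
$$
X_1^2+Y_1^2=\varepsilon^2(1+O(\varepsilon)),\qquad (X_2,Y_2)=O(\varepsilon^2),\qquad \mu=O(\varepsilon).\tag{5.4}
$$
*The implied constants are absolute.*

To reach this trajectory from zero regrets, we add two rows and one column that are used only in the first two rounds. This gives our main result.

**Theorem 5.4.** *There are a game $\hat A\in[-1,1]^{5\times4}$ with a unique equilibrium and a constant $c>0$ such that the following holds. From the standard initialization, alternating RM and alternating RM⁺ produce the same strategies, and for every $q\ge0$,*
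$$\liminf_{T\to\infty}\sqrt T\;\mathrm{Gap}(\bar x_T,\bar y_T)\ge c .$$
*Moreover, $\mathrm{Gap}(x_t,y_t)\ge c$ for every $t\ge3$.*

Thus the upper bounds of Section 3 have the optimal dependence on $T$. Since the game does not depend on the horizon, the theorem excludes an $o(T^{-1/2})$ guarantee even with arbitrary game-dependent constants. The proofs are in Appendices B.4 and B.5.

## 6 Conclusion and Future Work

The worst-case rate of alternating regret matching, and of CFR⁺, is $\Theta(T^{-1/2})$. Alternation cancels the leading discretization bias, which suffices for a faster RM⁺ rate when the equilibrium is uniform. In general, the remaining bias can keep the strategies oscillating.

A proof of faster convergence for CFR⁺ must therefore restrict the class of games. It would be useful to know how often the averaged drift is nonnegative in random games, and whether prediction removes the obstruction.

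## References

[1] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[2] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

[3] O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.

[4] M. Bowling, N. Burch, M. Johanson, and O. Tammelin. Heads-up limit hold'em poker is solved. *Science*, 2015.

[5] N. Burch, M. Moravčík, and M. Schmid. Revisiting CFR⁺ and alternating updates. *JAIR*, 2019.

[6] G. Farina, C. Kroer, and T. Sandholm. Optimistic regret minimization for extensive-form games via dilated distance-generating functions. *NeurIPS*, 2019.

[7] J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

[8] A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

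[9] J. Grand-Clément and C. Kroer. Solving optimization problems with Blackwell approachability. *Mathematics of Operations Research*, 2024.

[10] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.

[11] G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret matching⁺: (In)stability and fast convergence in games. *NeurIPS*, 2023.

[12] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*, 2025.

[13] T. Nan and C. Kroer. Logarithmic regret for alternating mirror descent. arXiv:2611.05243, 2026.

[14] Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.

[15] M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.

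[16] B. Li and L. Huang. Why alternation speeds up counterfactual regret minimization? arXiv:2610.21970, 2026.

[17] S. Hait, P. Li, H. Luo, and M. Zhang. Alternating regret for online convex optimization. *COLT*, 2025.

[18] G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. *AAAI*, 2021.

[19] K. Meyer, G. Hall, and D. Offin. *Introduction to Hamiltonian Dynamical Systems and the N-Body Problem*. Springer, 2009.

[20] J. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

[21] P. Zgliczyński and M. Gidea. Covering relations for multidimensional dynamical systems. *Journal of Differential Equations*, 2004.

## A Limitations

(a) *The hard game is not fully explicit.* The parameter $\omega$ comes from the implicit function theorem, and the added rows and column come from a fixed-point argument. We do not show that the infinite-horizon bound holds on a set of games of positive measure. The first $T$ iterates do depend continuously on the matrix near $\hat A$. Hence, for each large $T$, the gap exceeds $c/(2\sqrt T)$ on an open set of games, which includes rational ones.

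(b) *Other variants.* Our results allow polynomial weights in the output average. They do not cover predictive updates or discounting of the regrets themselves.

(c) *The uniform case.* We do not claim that the exponent in Theorem 4.2 is optimal.

## B Proofs of Main Results

### B.1 An Auxiliary Result

**Lemma B.1.** *Consider a smooth map of $(\theta,I,w,h)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2\times\mathbb R^2\times\mathbb R$, defined for all $\theta$ and small $(I,w,h)$, of the form*
$$
\begin{aligned}
\theta_+&=\theta+h\Omega+O(h^2),& w_+&=w+hV+O(h^2),\\
I_+&=I+h^2G+O(h^3),& h_+&=h-h^3Q+O(h^4),
\end{aligned}\tag{B.1}
$$
*where $\Omega,V,G,Q$ are smooth functions of $(\theta,I,w)$. Assume the following at $w=0$, for all small $I$.*

*(i) $V=0$, $\Omega>0$ and $Q>0$.*

*(ii) The monodromy matrix of $dw/d\theta=\Omega^{-1}(\partial_wV)\,w$ has determinant one and non-real eigenvalues.*

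*(iii) The function $\Gamma(I):=\int_0^{2\pi}G\,\Omega^{-1}d\theta\big/\int_0^{2\pi}Q\,\Omega^{-1}d\theta$ vanishes at $0$, and its Jacobian there has real eigenvalues $\gamma_1>-\frac12>\gamma_2$.*

*Then there is a constant $C$ such that, for every sufficiently small $h_0>0$, some infinite forward orbit starts at $h=h_0$ and satisfies $0<h_t\le h_0$ and $\|I_t\|+\|w_t\|\le Ch_t^{1/2}$ for all $t$.*

*Proof.* Write $\tau:=1-h_+/h=h^2Q+O(h^3)$. There is $c_0>0$, depending only on $Q$, such that $\tau\ge c_0h^2$ for small $h$. After a linear change of $I$, the Jacobian in (iii) is $\mathrm{diag}(\gamma_1,\gamma_2)$.

**Step 1: Floquet coordinates.** Let $J$ be the rotation by a right angle. Let $\Phi(\theta,I)$ be the fundamental matrix in (ii), with $\Phi(0,I)=\mathrm{Id}$. The monodromy has simple conjugate eigenvalues of modulus one. Hence
$$\Phi(2\pi,I)=H\exp(2\pi\kappa J)H^{-1}$$
for smooth real $H(I)$ and $\kappa(I)$. The matrix $\Phi(\theta,I)H\exp(-\theta\kappa J)$ is $2\pi$-periodic in $\theta$. Using it as a basis for $w$ preserves the form (B.1) and gives $\partial_wV=\Omega\kappa J$ at $w=0$.

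**Step 2: making $w=0$ almost invariant.** Suppose that for some $j\ge1$,
$$w_+|_{w=0}=h^{j+1}b(\theta,I)+O(h^{j+2}).$$
This holds for $j=1$ by (i). Substitute $\tilde w=w-h^jW(\theta,I)$, which preserves (B.1) with the same $\Omega,V,G,Q$. At $\tilde w=0$,
$$\tilde w_+=h^{j+1}\big(\Omega\kappa JW-\Omega\,\partial_\theta W+b\big)+O(h^{j+2}).$$
Since $1$ is not an eigenvalue of $\exp(2\pi\kappa J)$, the equation $\partial_\theta W=\kappa JW+b/\Omega$ has a unique periodic solution, which is smooth in $I$. After the substitutions of orders $1,\dots,j$, we therefore have $w_+|_{w=0}=O(h^{j+2})$.

Substitutions of order at least two change the formula for $w_+$ only by $O(h^3)$, so they leave its $h^2$ coefficient unchanged. Let $P:=\exp(h\,\Omega(\theta,I,0)\kappa J)$, which is a rotation. For $\|w\|\le h$, it follows that
$$\|\partial_ww_+-P\|\le C_0h^2 .$$
The constant $C_0$ does not depend on the number of substitutions, although the admissible range of $h$ may.

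Fix an integer $K\ge2(C_0+1)/c_0$ and make $K+1$ substitutions. Write $w=h^Kd$. For $\|d\|\le1$ and small $h$,
$$
d_+=(1-\tau)^{-K}(Pd+\delta^d),\qquad \|\delta^d\|\le(C_0+1)h^2\le\tfrac12K\tau\le1-(1-\tau)^K.\tag{B.2}
$$

**Step 3: averaging.** By the definition of $\Gamma$, there is a smooth periodic $\chi(\theta,I)$ with $\Omega\,\partial_\theta\chi=G-Q\Gamma$ at $w=0$. For small $h$ we may use $\bar I:=I-h\chi$ as a coordinate in place of $I$. When $\|w\|\le h$,
$$\bar I_+=\bar I+h^2(G-\Omega\,\partial_\theta\chi)+O(h^3)=\bar I+\tau\Gamma(\bar I)+O(h^3).$$
Write $\bar I=h^{1/2}(u,v)$, and set $\alpha_1:=\gamma_1+\frac12>0$ and $\alpha_2:=-\gamma_2-\frac12>0$. For $|u|,|v|\le1$, Taylor expansion of $\Gamma$ gives
$$
u_+=(1+\alpha_1\tau)u+\delta^u,\qquad v_+=(1-\alpha_2\tau)v+\delta^v,\tag{B.3}
$$
with $|\delta^u|+|\delta^v|\le C_1\tau h^{1/2}$. Take $h_0$ so small that $C_1h_0^{1/2}\le\min(\alpha_1,\alpha_2)$ and $\alpha_2\tau\le1$ for $h\le h_0$.

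**Step 4: a fixed point.** Fix a horizon $T$. Let $\mathcal K$ be the compact convex set of sequences $(u_t,v_t,d_t)_{t=0}^T$ with $|u_t|,|v_t|,\|d_t\|\le1$.

Given such a sequence, start from $\theta_0=0$ and $h_0$. Define $(\theta_{t+1},h_{t+1})$ as the corresponding components of the image of the state $(\theta_t,h_t,u_t,v_t,d_t)$. Then $0<h_{t+1}\le h_t$. The quantities $\tau_t,P_t,\delta^u_t,\delta^v_t,\delta^d_t$ at these states depend continuously on the sequence. Define a new sequence by $\hat v_0=0$, $\hat u_T=0$, $\hat d_T=0$ and, for $t<T$,
$$
\begin{aligned}
\hat v_{t+1}&=(1-\alpha_2\tau_t)v_t+\delta_t^v,\\
\hat u_t&=(u_{t+1}-\delta^u_t)/(1+\alpha_1\tau_t),\\
\hat d_t&=P_t^{-1}\big((1-\tau_t)^Kd_{t+1}-\delta^d_t\big).
\end{aligned}
$$
By the error bounds in Steps 2 and 3, this is a continuous map of $\mathcal K$ into itself. Brouwer's theorem gives a fixed point. The fixed point satisfies (B.2) and (B.3) at every step, so it is a true orbit of length $T$.

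Consider the initial values $(u_0,v_0,d_0)$ whose orbit obeys $|u_t|,|v_t|,\|d_t\|\le1$ up to time $T$. These sets are nonempty, compact and decreasing in $T$. A point in their intersection gives an infinite orbit. Undoing the substitutions yields the stated bounds. ∎

### B.2 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Since $A^\top x^\star=0$ and $Ay^\star=0$,
$$\Delta\langle x^\star,R\rangle=-x^\top Ay+\langle x^\star,\zeta\rangle,\qquad \Delta\langle y^\star,S\rangle=x_+^\top Ay+\langle y^\star,\zeta'\rangle .$$
Also $\Delta(x^\top Ay)=g-g'$. These three identities give (4.1).

Next, $\langle R,r\rangle=0$ and $\langle R_+,\zeta\rangle=0$. In particular $\langle R,R_+\rangle\ge\|R\|^2$, so $R_+\ne0$ and $\langle R_+,r\rangle=g\|R_+\|_1$. Pairing $R_+-R=r+\zeta$ with $R_++R$ and with $R_+-R$ gives
$$\Delta\|R\|^2=g\|R_+\|_1+\langle R,\zeta\rangle,\qquad \|R_+-R\|^2=g\|R_+\|_1-\langle R,\zeta\rangle .$$
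This proves (4.2). If $\zeta=0$, then $g\|R_+\|_1=\Delta\|R\|^2=\|r\|^2$. Substituting $\|R_+\|_1=\|R_+\|/\|x_+\|$ gives (4.3). The column player is treated in the same way. ∎

*Proof of Theorem 4.2.* Here $\rho=\|R\|/\sqrt n$ and $\sqrt n\,\rho\le\|R\|_1\le n\rho$. By (4.2),
$$0\le g/(2\sqrt n)\le\Delta\rho\le2g,$$
and likewise for $\sigma$. The partial sums of $g-g'$ telescope and are bounded. Hence $\rho/\sigma$ stays bounded above and away from zero.

Since $\Delta\|R\|^2\le\|r\|^2$ and $\|r\|_\infty\le2$, we have $g=O(1/\rho_+)$. Using (4.2) again,
$$
\Delta\rho\le\frac{g\rho_+}{\rho+\rho_+}+\frac{\langle R,\zeta\rangle}{n(\rho+\rho_+)}
=\frac g2+O\!\left(\frac{\Delta\rho}{\rho_+^2}\right)+\frac{\langle R,\zeta\rangle}{n(\rho+\rho_+)} .
$$
The middle terms have a bounded sum. A coordinate of $R$ can be clipped only if it is below $2$, so $\langle R,\zeta\rangle\le2\|\zeta\|_1$. When $\rho_+\ge2$, the last term is therefore at most $\|\zeta\|_1/n=\langle x^\star,\zeta\rangle$. It is always at most $\Delta\rho$, so the rounds with $\rho_+<2$ contribute at most $2$ in total. The same bounds hold for the column player, and (4.1) shows that $E$ is bounded.

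We have $\|y\|^2=\|y^\star\|^2+\|y-y^\star\|^2$, and thus
$$E\ge\sigma-\langle y^\star,S\rangle=\sigma\big(1-\|y^\star\|/\|y\|\big)\ge\tfrac\sigma2\|y-y^\star\|^2 .$$
It follows that $\|r\|^2=O(\|y-y^\star\|^2)=O(1/\rho)$. So $\rho_+^2\le\rho^2+O(1/\rho)$, and both $\rho_T$ and $\sigma_T$ are $O(T^{1/3})$.

Finally, $r_t\le R_{t+1}-R_t$ and $R_t\ge0$. Summation by parts gives $\sum_{t\le T}t^qr_t\le T^qR_{T+1}$, and similarly for $r'_t$. Since $g_t\ge0$,
$$
\begin{aligned}
\mathrm{Gap}(\bar x_T,\bar y_T)&=\frac{\max_i\big(\sum t^qr_t\big)_i+\max_j\big(\sum t^qr'_t\big)_j-\sum t^qg_t}{\sum t^q}\\
&\le\frac{q+1}T\big(\|R_{T+1}\|_\infty+\|S_{T+1}\|_\infty\big).
\end{aligned}\tag{B.4}
$$
This inequality holds in every game. Here its right side is $O(T^{-2/3})$. ∎

### B.3 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* We have $\rho=(1+\mu)/h$ and $\sigma=(1-\mu)/h$. Therefore
$$hR=2(1+\mu)\frac{x(X)}{N(X)},\qquad hS=2(1-\mu)\frac{x(Y)}{N(Y)}.$$
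The updates $hR_+=hR+hr$ and $hS_+=hS+hr'$ are smooth through $h=0$. For small $h$ they keep all coordinates positive. By Lemma 4.1, $\rho_+^2=\rho^2+k(X,Y)$ and $\sigma_+^2=\sigma^2+k(Y,X_+)$. Hence
$$h\rho_+=1+\mu+h^2m+O(h^3),\qquad h\sigma_+=1-\mu+h^2m'+O(h^3).$$
These give the expansions of $h_+$ and $\mu_+$.

Write $x(X)=x^\star+MX$. Then $M^\top\mathbf 1=0$, $M^\top R=\rho\nabla N(X)$, and $M^\top A_\omega x(Y)=BY$. Applying $M^\top$ to (3.1) gives the exact relations
$$
\rho_+\nabla N(X_+)=\rho\nabla N(X)+BY,\qquad \sigma_+\nabla N(Y_+)=\sigma\nabla N(Y)-BX_+ .\tag{B.5}
$$
By (5.1), $\nabla^2N(0)=\mathrm{Id}$. Multiplying (B.5) by $h$ therefore gives the expansion of $(X_+,Y_+)$.

By (4.1) and (4.3),
$$\Delta E=h\Big[m(1-N(X))+m'(1-N(Y))-\tfrac12F\cdot\nabla\langle X,BY\rangle\Big]+O(h^2).$$
The expansion of $e_+=(h_+/h)(e+h\Delta E)$ follows. Neither $e_+$ nor $\mu_+$ has a term of order $h$, so $F\cdot\nabla e=0$. ∎

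*Proof of Lemma 5.2.* **The orbits.** Introduce coordinates $(\theta,a,w)$, with $w\in\mathbb R^2$ small, by
$$
(X_1,Y_1)=a\varrho\left(\frac{\cos\theta}{\sqrt{1+\mu}},\frac{-\sin\theta}{\sqrt{1-\mu}}\right),\qquad (X_2,Y_2)=aw,\tag{B.6}
$$
where $\varrho$ is determined by $e/a^2=1/2$. The function $e/a^2$ is smooth through $a=0$, where it equals
$$\tfrac12\big(\varrho^2+(1+\mu)w_1^2+(1-\mu)w_2^2\big).$$
So $\varrho$ is a smooth function of $(\theta,a,w,\mu)$, and $\varrho=1$ when $a=0$ and $w=0$.

The flow conserves $a$. Since $F$ vanishes at the origin, the flow in $(\theta,w)$ is also smooth through $a=0$. At $a=0$ it is
$$\dot\theta=(1-\mu^2)^{-1/2},\qquad (1+\mu)\dot w_1=\omega w_2,\qquad (1-\mu)\dot w_2=-\omega w_1 .$$
The return map on $w$ over one turn of $\theta$ is then linear, with eigenvalues $\exp(\pm2\pi i\omega)$. These are non-real for $\omega$ near $\omega_0$, because $2\omega_0\notin\mathbb Z$. The implicit function theorem gives periodic orbits $w=W_0(\theta;a,\mu,\omega)$, with $W_0$ smooth and $W_0=0$ at $a=0$. This proves the stated parameterization.

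**Smoothness of the averages.** On these orbits $(X_2,Y_2)=O(a^2)$. Thus each of $m$, $m'$, $1-N(X)$ and $1-N(Y)$ is $a^2$ times a smooth function. The last term of $G_1$ is a time derivative and has average zero. So $\mathrm{av}\,G_1$ is $a^4$ times a smooth function. Moreover,
$$\mathrm{av}\,m=\frac{a^2}{4(1-\mu^2)}+O(a^3),\qquad \mathrm{av}\,m'=\frac{a^2}{4(1-\mu^2)}+O(a^3).$$
Hence $\Gamma_1$ and $\Gamma_2$ extend smoothly to $a=0$, and $\Gamma_2(0,\mu,\omega)=-\mu$.

**The value of $\Gamma_1$.** Let $\mu=0$, so that $\dot\theta=1+O(a)$. Write $X_2=a^2\varphi(\theta)+O(a^3)$ and $Y_2=a^2\psi(\theta)+O(a^3)$. By (5.1), on the orbit,
$$\partial_2N(X)=-\beta+X_2+\tfrac\beta2X_1^2+O(a^3),$$
and likewise for $Y$. At order $a^2$, the second coordinates of (5.2) read
$$\varphi'-\tfrac\beta2\sin2\theta=\omega\psi,\qquad \psi'+\tfrac\beta2\sin2\theta=-\omega\varphi .$$
Since $\omega\notin\mathbb Z$, the only periodic solution is
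$$
\varphi=\frac{\beta\,(-\cos2\theta+\frac\omega2\sin2\theta)}{4-\omega^2},\qquad
\psi=\frac{\beta\,(\cos2\theta+\frac\omega2\sin2\theta)}{4-\omega^2}.
$$
Up to $O(a^3)$, we have $m=\frac{a^2}2\sin^2\theta$, $m'=\frac{a^2}2\cos^2\theta$ and $Q=\frac{a^2}4$. Therefore
$$
\begin{aligned}
m(1-N(X))&=\tfrac{a^4}2\sin^2\theta\,\big(\beta\varphi-\tfrac12\cos^2\theta\big)+O(a^5),\\
m'(1-N(Y))&=\tfrac{a^4}2\cos^2\theta\,\big(\beta\psi-\tfrac12\sin^2\theta\big)+O(a^5).
\end{aligned}
$$
The means of $-\sin^2\theta\cos2\theta$ and $\cos^2\theta\cos2\theta$ are both $1/4$. The mean of $\sin^2\theta\cos^2\theta$ is $1/8$, and the terms containing $\sin2\theta$ have mean zero. Since $e\,\mathrm{av}\,Q=a^4/8+O(a^5)$,
$$\mathrm{av}\,G_1=a^4\left(\frac{\beta^2}{4(4-\omega^2)}-\frac1{16}-\frac18\right)+O(a^5).$$
Dividing by $e\,\mathrm{av}\,Q$ and using $\beta^2=1/2$ proves (5.3). ∎

### B.4 Proof of Proposition 5.3

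By (5.3), $(\Gamma_1,\Gamma_2)$ vanishes at $(0,0,\omega_0)$. At this point $\partial_\omega\Gamma_1\ne0$, $\partial_\mu\Gamma_2=-1$ and $\partial_\omega\Gamma_2=0$. For each small $\varepsilon>0$, the implicit function theorem therefore gives $\mu_\varepsilon=O(\varepsilon)$ and $\omega_\varepsilon=\omega_0+O(\varepsilon)$ with
$$\Gamma_1(\varepsilon,\mu_\varepsilon,\omega_\varepsilon)=\Gamma_2(\varepsilon,\mu_\varepsilon,\omega_\varepsilon)=0 .$$

Fix $\varepsilon$ and $\omega=\omega_\varepsilon$. Use the coordinates (B.6), replace $w$ by $w-W_0$, and set
$$I:=\big(\log(2e/\varepsilon^2),\ \mu-\mu_\varepsilon\big).$$
By Lemma 5.1, one round has the form (B.1) with $G=(G_1/e,G_2)$. We check the hypotheses of Lemma B.1.

(i) The set $w=0$ consists of periodic orbits, so $V=0$ there. For small $I$ we have $\Omega=1+O(\varepsilon)>0$ and $Q=\varepsilon^2/4+O(\varepsilon^3)>0$.

(ii) The eigenvalues of the monodromy are close to $\exp(\pm2\pi i\omega_0)$, so they are non-real. In the coordinates $(\nabla N(X),\nabla N(Y))$, the flow (5.2) is divergence-free, since the velocity of each block depends only on the other block. For fixed $\mu$, it therefore preserves a smooth positive density $\vartheta$ in $(\theta,I_1,w)$. As $I_1$ is conserved,
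$$\partial_\theta(\vartheta\Omega)+\mathrm{div}_w(\vartheta V)=0 .$$
At $w=0$ this gives $\Omega^{-1}\,\mathrm{tr}\,\partial_wV=-\partial_\theta\log(\vartheta\Omega)$. The right side integrates to zero over a period. By Liouville's formula, the determinant is one.

(iii) The function $\Gamma$ of Lemma B.1 is $(\Gamma_1,\Gamma_2)$, which vanishes at $I=0$. Since $\partial_{I_1}=\frac a2\partial_a$, its Jacobian there is
$$\begin{pmatrix}O(\varepsilon)&O(1)\\O(\varepsilon)&-1+O(\varepsilon)\end{pmatrix}.$$
For small $\varepsilon$, the eigenvalues are real and equal to $O(\varepsilon)$ and $-1+O(\varepsilon)$.

Lemma B.1 now gives an infinite orbit. For small enough $h_0$ it satisfies $\|I_t\|+\|w_t\|\le\varepsilon$ for all $t$. Together with (B.6) and $W_0=O(a)$, this gives (5.4). All strategies stay near $x^\star$ and $h_t>0$, so all regrets are positive. ∎

### B.5 Proof of Theorem 5.4

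Fix a small $\varepsilon$, and then a small $h_0\le\varepsilon$. Index the trajectory of Proposition 5.3 as $(R_t,S_t)_{t\ge2}$, with strategies $x_t,y_t\in\mathbb R^3$. Write $A=A_\omega$.

**Step 1: the game.** Let $L:=\|R_2\|_1$, which is large when $h_0$ is small. In Steps 1 and 2, $\approx$ means equality up to $O(\varepsilon L+1)$ with an absolute constant. By (5.4), $R_2\approx S_2\approx Lx^\star$. Define
$$\hat R:=\big(R_2-\tfrac L{12}\mathbf 1,\ 1,\ -\tfrac{3L}4-1\big)\in\mathbb R^5 .$$
Its entries sum to zero, and the first three are $\approx\frac L{12}(1,1,7)$, hence positive. So $\hat x:=\pi(\hat R)=(x^\circ,\alpha,0)$, with $x^\circ\in\mathbb R^3$ and $\alpha=1/(1+3L/4)$. Set
$$
p:=x_2^\top Ay_2,\qquad \lambda:=\langle S_2,y_2\rangle+p-\tfrac L{12}\approx\tfrac{5L}{12},\qquad b:=\frac{\lambda\mathbf 1-S_2-A^\top x^\circ}\alpha .
$$
The first three columns of $\hat A$ consist of $A$ stacked above two copies of the row $b^\top$. The fourth column is determined by prescribing the row means:
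$$\tfrac14\hat A\mathbf 1=\hat R+\big(\lambda-\langle\hat R,\hat x\rangle\big)\mathbf 1 .\tag{B.7}$$
Let $b'$ denote the first three entries of the fourth column.

Let $x,y\in\mathbb R^3$ be probability vectors within $O(\varepsilon)$ of $x^\star$. Then
$$\alpha\langle b,y\rangle\approx-\tfrac L{12},\qquad \langle b',x\rangle\approx4\big(\tfrac{5L}{12}+\tfrac{5L}{12}-\langle\hat R,\hat x\rangle\big).$$
Also $\langle\hat R,\hat x\rangle$ is at most the largest entry of $\hat R$, which is $\approx7L/12$. For small $\varepsilon$ and large $L$, we obtain
$$\langle b,y\rangle\le-L^2/20,\qquad \langle b',x\rangle\ge L/2,\qquad |x^\top Ay|\le1 .\tag{B.8}$$

**Step 2: the first two rounds.** Run either algorithm on $\hat A$ from the standard initialization. Regret vectors in this step are given before clipping.

By (B.7), the row player's first regret vector is $\hat R$, so its next strategy is $\hat x$. The column player's loss vector $\hat A^\top\hat x$ has first three entries $\lambda\mathbf 1-S_2$. By (B.7), its mean is $\lambda$. So the column player's first regret vector is $(S_2,-\|S_2\|_1)$, and its next strategy is $(y_2,0)$.

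In round two, the payoff of $\hat x$ against $(y_2,0)$ is $\lambda-\langle S_2,y_2\rangle=p-L/12$. The first three row regrets become
$$R_2-\tfrac L{12}\mathbf 1+Ay_2-\big(p-\tfrac L{12}\big)\mathbf 1=R_3 .$$
By (B.8), the last two become negative. From then on, (B.8) shows inductively that the added actions always have negative instantaneous regret. Thus, for $t\ge3$, both algorithms play $x_t$ and $y_t$ padded with zeros.

**Step 3: the gap controls the distance to equilibrium.** We have $\langle x^\star,Ax(Y)\rangle=0$ and $\|Ax(Y)\|\ge\|Y\|$. Since $x^\star$ has positive entries, $\max_i(Ax(Y))_i\ge c_1\|Y\|$ for an absolute constant $c_1>0$. Similarly, $-\min_j(A^\top x(X))_j\ge c_1\|X\|$. Extra actions can only increase the gap, so padded strategies in $\hat A$ satisfy
$$\mathrm{Gap}\ge c_1\big(\|X\|+\|Y\|\big).\tag{B.9}$$
Together with (5.4), this proves the last-iterate claim.

By (B.8), the padded pair $(x^\star,x^\star)$ is an equilibrium, and the added actions are strictly worse against it. Every equilibrium is therefore supported on the core, and (B.9) gives uniqueness.

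**Step 4: the averages.** Let $X(t),Y(t)$ be the coordinates of $x_t,y_t$, and let $s_t:=1/h_t$, which is nondecreasing. By (5.4), both $\rho_t$ and $\sigma_t$ equal $s_t(1+O(\varepsilon))$. Each round increases $\rho^2+\sigma^2$ by
$$k(X,Y)+k(Y,X_+)=\varepsilon^2(1+O(\varepsilon)).$$
Hence $s_t=\Theta(\sqrt t)$ and $s_{t+1}-s_t=O(t^{-1/2})$. Define the complex numbers
$$
Z_t:=X_1(t)+iY_1(t),\qquad U_t:=i\rho_t\,\partial_1N(X(t))-\sigma_t\,\partial_1N(Y(t))-X_1(t).
$$
By (B.5), $U_{t+1}-U_t=Z_t$ exactly. Since $\partial_1N(X)=X_1/N(X)$ and $s_t\ge1/\varepsilon$, (5.4) gives
$$U_t=is_t\big(Z_t+O(\varepsilon^2)\big),\qquad |Z_t|=\varepsilon(1+O(\varepsilon)),\tag{B.10}$$
with absolute constants. Summation by parts yields
$$\sum_{t=3}^Tt^qZ_t=T^qU_{T+1}-3^qU_3-\sum_{t=4}^T\big(t^q-(t-1)^q\big)U_t .$$
For small $\varepsilon$, the first term has modulus at least $\frac34\varepsilon T^qs_T$.

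The last sum vanishes if $q=0$. For $q>0$, put $\nu_t:=(t^q-(t-1)^q)s_t$. By (B.10), the last sum differs from $i\sum_{t=4}^T\nu_tZ_t$ by at most $O(\varepsilon^2)T^qs_T\le\frac14\varepsilon T^qs_T$, uniformly in $q$. We have $\nu_t=O(t^{q-1/2})$, $\nu_{t+1}-\nu_t=O(t^{q-3/2})$ and $U_t=O(\sqrt t)$. A second summation by parts therefore gives $\sum_{t=4}^T\nu_tZ_t=O(T^q)$.

Dividing by $\sum_{t=3}^Tt^q\le T^{q+1}$, we conclude that for every $q\ge0$,
$$\left|\frac{\sum_{t=3}^Tt^qZ_t}{\sum_{t=3}^Tt^q}\right|\ge\frac{\varepsilon s_T}{2T}-O(1/T).$$
Dropping the first two rounds and shifting the index of $x$ change the averages (3.2) by $O(1/T)$. The map $X\mapsto x(X)$ is affine and the gap is Lipschitz, so (B.9) gives
$$\mathrm{Gap}(\bar x_T,\bar y_T)\ge\frac{c_1\varepsilon s_T}{2T}-O(1/T).$$
Only the $O(1/T)$ term depends on $q$, and $s_T=\Theta(\sqrt T)$. Finally, divide $\hat A$ by its largest absolute entry. This leaves all strategies unchanged and scales every gap by the same constant. ∎
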